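\documentclass[runningheads]{llncs}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}
\title{The pure price of anarchy for related machine scheduling under SPT lies between 1.612 and 1.65}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The pure price of anarchy for related machine scheduling}
\institute{}
\maketitle

\begin{abstract}
In this paper, we narrow down the worst-case efficiency of pure Nash equilibria in scheduling games on related machines. Each job picks a machine so as to finish as early as possible, all machines follow the same Shortest Processing Time (SPT) order, and the social cost is the sum of completion times. The best known bounds on the pure price of anarchy were $e/(e-1)\approx 1.582$ from below and, for $m$ machines, $2-\frac{1}{4m-2}$ from above. Our main result is an upper bound of $33/20=1.65$ for any number of machines and any speeds. We also construct equilibria, on many machines, that cost more than $1.612$ times the optimum. Hence the worst-case ratio is neither $e/(e-1)$ nor $2$.

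\keywords{Price of anarchy \and Scheduling games \and Related machines \and Dual fitting}
\end{abstract}

\section{Introduction}
When the users of a system choose their own resources, the outcome can be worse than the one a central planner would select. The \textit{price of anarchy} of Koutsoupias and Papadimitriou \cite{KP} measures this loss as the worst ratio between the cost of an equilibrium and the optimal cost. In machine scheduling, the ratio depends on the machine environment, on the social objective, and on the order in which a machine serves its jobs \cite{HMU,ILMS}. For the sum of completion times and the \textit{Shortest Processing Time} first (SPT) order, two of the three classical environments are settled. On identical machines every pure equilibrium is optimal (see \cite{HU}), and on unrelated machines the price of anarchy equals 4 \cite{CCGMO,CQ}.

We consider the third environment, in which $n$ jobs choose among $m$ related machines, that is, machines that differ only in speed. The problem is denoted by $Q||\sum C_j$. Hoeksma and Uetz \cite{HU} proved a lower bound of $e/(e-1)$ and an upper bound of 2. Zhang et al.\ \cite{ZZDB} lowered the upper bound to $2-2/((n+m)(n+1))$. The work closest to ours is that of Berger, Rouhani and Schr\"oder \cite{BRS}, who obtained $2-1/(4m-2)$ in general, $2-1/(2m)$ for divisible speeds, and $3/2$ for two machines, the last improving on Lee et al.\ \cite{LLP}. The bounds for $m$ machines all tend to 2 as $m$ grows. Kashaev \cite{Kas} lists the improvement of the constant 2 as an open question, and the recent overview in \cite{Zha} reports no bounds beyond those of \cite{BRS,HU}.

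We prove that the pure price of anarchy is at most $33/20$ for every $m$ (Theorem~\ref{thm:upper}). This improves the bounds of \cite{BRS} for every $m\ge3$, with or without divisible speeds. For two machines their bound of $3/2$ remains better. We also raise the lower bound, for an unrestricted number of machines, to $1.612$ (Theorem~\ref{thm:lower}). The gap between the bounds thus shrinks from about $0.418$ to $0.038$, although the exact value remains open. Pure equilibria are exactly the outputs of the greedy algorithm of Ibarra and Kim \cite{IK} (see \cite{HMU,ILMS}), so both bounds also apply to its approximation ratio for $Q||\sum C_j$. Table~\ref{tab:results} compares the results.

\begin{table}
\caption{Bounds on the pure price of anarchy of $Q||\sum C_j$ under SPT. The lower bounds refer to the supremum over all $m$.}\label{tab:results}
\centering
\renewcommand{\arraystretch}{1.2}
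\begin{tabular}{|l||c|c|}
\hline
\textbf{Source} & \textbf{LB} & \textbf{UB}\\ \hline
Hoeksma and Uetz \cite{HU} & $e/(e-1)\approx1.582$ & $2$\\ \hline
Zhang et al.\ \cite{ZZDB} & -- & $2-2/((n+m)(n+1))$\\ \hline
Berger et al.\ \cite{BRS} & -- & $2-1/(4m-2)$\\ \hline
This paper & $1.612$ & $1.65$\\ \hline
\end{tabular}
\end{table}

Berger et al.\ follow Brokkelkamp \cite{Bro} in applying the primal-dual method of Bil\`o \cite{Bilo} to a weak linear program, in which a job may deviate only to its machine in the optimal schedule. That program cannot prove a bound below $5/3$ (\cite{Bro}, as reported in \cite{BRS}), and Berger et al.\ conjecture that using all deviations leads to further progress. Our proof uses deviations to all machines and passes this barrier. It fits the dual of a different program, the classical assignment formulation of the optimum \cite{BCS,Horn}. The general idea of bounding the price of anarchy by fitting the dual of a program for the optimum appears in Kulkarni and Mirrokni \cite{KM} and in \cite{Kas}. What is new here is the fitting, which we derive from the concave envelope of the equilibrium completion times. Our lower bound builds on the instance of \cite{HU}, in which one fast machine processes jobs of geometrically growing size while many slow machines stay idle.

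Section 2 defines the game and recalls the structure of optimal schedules. Section 3 proves the upper bound, and Section 4 constructs the lower bound. Section 5 closes with open questions.

\section{Preliminaries}
There is a set $J=\{1,\ldots,n\}$ of jobs with sizes $0<p_1\le\ldots\le p_n$ and a set $M$ of $m$ machines with speeds $s_i>0$. Job $j$ takes $p_j/s_i$ time units on machine $i$. Every machine processes its jobs in increasing order of index, which is the SPT order with a common tie-breaking rule. A strategy profile $\tau\in M^n$ assigns job $j$ to machine $\tau_j$. The load ahead of job $j$ on machine $i$, the completion time of $j$, and the social cost are
\[
L_i(j)=\sum_{k<j,\ \tau_k=i}p_k,\qquad C_j=\frac{L_{\tau_j}(j)+p_j}{s_{\tau_j}},\qquad SC(\tau)=\sum_{j\in J}C_j .
\]
We denote the minimum social cost by $\OPT$ and write $t^+=\max\{t,0\}$. Integrals without limits are taken over $[0,\infty)$, and derivatives are right derivatives.

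\subsection{Optimal Schedules}
If job $j$ is the $l$-th last job on machine $i$, then it contributes $p_j\cdot l/s_i$ to the social cost. We call $l/s_i$ the \textit{value} of position $(i,l)$. Minimizing the social cost is thus an assignment problem between jobs and positions.

\begin{theorem}[Horowitz and Sahni \cite{HS}]\label{thm:mft}
Let $w_1\le w_2\le\ldots$ be the values of all positions, listed with multiplicity. Then $\OPT=\sum_{k=1}^n w_k\,p_{n+1-k}$.
\end{theorem}

The next lemma is weak duality for the assignment problem, in the form that we need. Define
\[
B(t)=\sum_{l\ge1}(t-l)^+ .
\]

\begin{lemma}\label{lem:dual}
Let $\omega:[0,\infty)\to[0,\infty)$ be non-increasing with bounded support, and let $u(p)=\int_0^p\omega$. Then
\[
\OPT\ \ge\ \sum_{j\in J}u(p_j)-\sum_{i\in M}\frac1{s_i}\int B(s_i\omega(x))\,dx .
\]
\end{lemma}
\begin{proof}
A job of size $p$ in a position of value $w$ contributes $wp\ge u(p)-\int(\omega-w)^+$. Each position holds at most one job, and $\sum_{l\ge1}(\omega-l/s_i)^+=B(s_i\omega)/s_i$. \qed
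\end{proof}

\subsection{Pure Nash Equilibria and Their Envelope}
A profile $\tau$ is a \textit{pure Nash equilibrium} if no job finishes earlier by changing its machine, that is, if
\begin{equation}\label{eq:nash}
s_iC_j-p_j\le L_i(j)\qquad\text{for all } i\in M,\ j\in J .
\end{equation}
The \textit{pure price of anarchy} is the supremum of $SC(\tau)/\OPT$ over all instances and all their pure Nash equilibria $\tau$.

The \textit{envelope} of $\tau$ is the smallest concave non-decreasing function $T$ on $[0,\infty)$ with $T(0)=0$ and $T(p_j)\ge C_j$ for all $j$. It is piecewise linear and eventually constant. For each of its breakpoints $r>0$ there is a job $k$ with $(r,T(r))=(p_k,C_k)$.

\section{An upper bound for the price of anarchy of $Q||\sum C_j$}
In this section, we apply Lemma~\ref{lem:dual} with a function $\omega$ obtained by smoothing the slope of the envelope. We first define the smoothing and prove a quadratic inequality for it. Two further lemmas then allow us to compare the equilibrium with the dual solution one machine at a time. We use the constants
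\[
\rho=\frac{33}{20},\quad \kappa=\frac{13}{24},\quad \varepsilon=2\kappa-1=\frac1{12},\quad \Lambda=\kappa-\frac{\kappa^2}2=\frac{455}{1152},\quad z=\frac{1+\kappa}{\rho}=\frac{185}{198}.
\]
For $t\ge0$, let $\ell(t)=\min\{\kappa,(1-t)^+\}$ and $\varphi(t)=\min\{t,1\}+t\,\ell(t)$. Then
\[
\varphi'(t)=\begin{cases}1+\kappa&\text{if }0\le t<1-\kappa,\\ 2(1-t)&\text{if }1-\kappa\le t<1,\\ 0&\text{if }t\ge1,\end{cases}
\qquad\quad \int\ell=\Lambda,\qquad\int\varphi'=1 .
\]
A \textit{staircase} is a finite sum $f=\sum_r\mu_r\one_{[0,r)}$ with $r>0$ and $\mu_r>0$. We call $r$ a \textit{step} of $f$ and $\mu_r$ its \textit{weight}. The slope $T'$ of the envelope is a staircase whose steps are the breakpoints of $T$. For a staircase $f$, define
\[
\lambda_f(x)=\sum_r\mu_r\,\ell(x/r),\qquad \omega_f(x)=\frac1\rho\sum_r\mu_r\,\varphi'(x/r).
\]
Both functions depend linearly on $f$. They are non-negative and non-increasing, and they vanish wherever $f$ does. By checking a single step, we obtain
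\begin{equation}\label{eq:basic}
\int\lambda_f=\Lambda\int f,\qquad \rho\int\omega_f=\int f,\qquad \omega_f\le z f(0),\qquad \rho\int_0^p\omega_f=\int_0^pf+p\,\lambda_f(p).
\end{equation}
Our dual solution will be $\omega=\omega_{T'}$.

\begin{lemma}\label{lem:cross}
For any staircases $f$ and $\tilde f$, we have $\int\lambda_f\tilde f+\int\lambda_{\tilde f}f\ge\rho\int\omega_f\,\omega_{\tilde f}$.
\end{lemma}
\begin{proof}
By bilinearity, symmetry and scaling, we may assume that $f=\one_{[0,1)}$ and $\tilde f=\one_{[0,R)}$ with $R\ge1$. Let $w=(1-(1-\kappa)R)^+$, so that $0\le w\le\kappa$. The left-hand side equals $\Lambda+\kappa-w^2/(2R)$.

On $[0,1-w)$ we have $\varphi'(x/R)=1+\kappa$. On $[1-w,1)$ it is smaller by $1-\kappa+2(x-1+w)/R$, and there $\varphi'(x)=2(1-x)$. Hence
\[
\rho^2\int\omega_f\,\omega_{\tilde f}=\int_0^1\varphi'(x)\varphi'(x/R)\,dx=1+\kappa-(1-\kappa)w^2-\frac{2w^3}{3R}.
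\]
If $w>0$, then $1-\kappa=(1-w)/R$. Thus $\rho$ times the difference between the two sides of the claim is
\[
\rho(\Lambda+\kappa)-(1+\kappa)-\frac{w^2}{R}\Bigl(\frac\rho2-1+\frac w3\Bigr)\ \ge\ \frac{29}{7680}-\frac{\kappa^2}{180}\ >\ 0,
\]
where we used $\rho(\Lambda+\kappa)-(1+\kappa)=29/7680$ and $\rho/2-1+\kappa/3=1/180$. \qed
\end{proof}

For the next two lemmas, fix a staircase $h$ with $h(0)>1$. For machine $i$, it will be $h=s_iT'$. We cut $h$ horizontally into the staircases
\[
h_0=\min\{h,1\},\qquad g=(h-1)^+,\qquad g_1=\min\{g,\tfrac12\},\qquad g_2=(g-\tfrac12)^+ ,
\]
so that $h=h_0+g$ and $g=g_1+g_2$. Let $[0,X)$ be the set on which $g>0$. Then $X$ is a step of $h$, all steps of $g$ are at most $X$, and the steps of $h_0$ are at least $X$ and have total weight 1. Define
\[
\Pi=\kappa\,h\,g_1+(\lambda_h-\varepsilon)\,g_2 .
\]
We will divide $[0,X)$ into intervals, one for each job on the machine. Lemma~\ref{lem:job} shows that the dual surplus of a job pays for the integral of $\Pi$ over its interval. Lemma~\ref{lem:machine} shows that the whole integral pays for the machine's negative term in Lemma~\ref{lem:dual}.

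\begin{lemma}\label{lem:job}
Let $0\le q\le p\le X$ with $p>0$, and suppose that $h$ has no step in $(q,p)$. Let $I=[q,q')\subseteq[0,X)$ be a non-empty interval with $\int_Ig\le p$. Then
\[
\int_I\Pi\ \le\ p\,\lambda_h(p)+\int_q^pg .
\]
\end{lemma}
\begin{proof}
After rescaling the $x$-axis, we may assume that $p=1$. Steps $r\le q$ affect neither side, so we consider only steps $r>q$. All of these satisfy $r\ge1$. Let
\[
b=g(q),\qquad\sigma(x)=\int_q^xg,\qquad W=\sigma(q')\le1,\qquad I_r=I\cap[0,r).
\]
Note that $g=b$ on $[q,1)$. For $r\ge1$, define
\[
E(r)=\int_{I_r}\bigl(\kappa g_1(x)+\ell(x/r)g_2(x)\bigr)\,dx-\ell(1/r).
\]
Then $\int_I\Pi-\lambda_h(1)+\varepsilon\int_Ig_2$ is the weighted sum of $E(r)$ over the steps of $h$. From now on, $\mu_r$ denotes the weights of $g$. Since the weights of $h_0$ sum to 1, it suffices to show for every $R\ge X$ that
\begin{equation}\label{eq:goal}
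\sum_r\mu_rE(r)+E(R)-\varepsilon\int_Ig_2\ \le\ b(1-q).
\end{equation}

Call $r$ \textit{far} if $r\ge1/(1-\kappa)=24/11$, and \textit{near} otherwise. If $r$ is far, then $\ell(1/r)=\kappa$ and $E(r)\le\kappa W-\kappa\le0$.

Now let $r$ be near, so that $\ell(1/r)=1-1/r$. Put $d_r(x)=(x/r-1+\kappa)^+$. For $x<r$ we have $\ell(x/r)=\kappa-d_r(x)$, and therefore
\[
\kappa g_1+\ell(x/r)g_2=\ell(x/r)g+d_rg_1\le(1-x/r)g+d_r/2 .
\]
Integration by parts and $\sigma\le1$ give $\int_{I_r}(r-x)g\le r-q-\int_{I_r}(1-\sigma)$. Hence
\[
E(r)\le\frac{1-q}{r}-\frac1r\int_{I_r}(1-\sigma)+\frac12\int_{I_r}d_r .
\]
For $x\in I$, define
\[
A(x)=\sum_{r>x,\ r\text{ near}}\frac{\mu_r}{r},\qquad \Delta(x)=\sum_{r>x,\ r\text{ near}}\mu_rd_r(x),\qquad y(x)=\frac{A(x)}{g(x)} .
\]
Summing over the steps of $g$, whose weights add up to $b$, yields
\[
\sum_r\mu_rE(r)\le b(1-q)-\int_IA\,(1-\sigma)+\frac12\int_I\Delta .
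\]
The number $y(x)$ is the weighted average, over the steps $r>x$ of $g$, of the non-increasing function $r\mapsto\one[r\text{ near}]/r$. So $y$ is non-increasing. The function $1-\sigma$ is also non-increasing, and its mean under the measure $g(x)\,dx$ on $I$ is $1-W/2$. Chebyshev's integral inequality for this measure gives $\int_IA\,(1-\sigma)\ge(1-W/2)\int_IA$. Thus (\ref{eq:goal}) follows from
\begin{equation}\label{eq:goal2}
\frac12\int_I\Delta+E(R)-\varepsilon\int_Ig_2\ \le\ \Bigl(1-\frac W2\Bigr)\int_IA .
\end{equation}
We prove (\ref{eq:goal2}) in two cases.

\medskip
\textit{(1) $R$ is far.} Then $E(R)\le0$. For a near step $r$, the function $r\,d_r(x)=(x-(1-\kappa)r)^+$ is convex. It is at most $\kappa$ at the left end of $I_r$, because $q\le1\le r$, and at most $\kappa r<13/11$ at the right end. Its mean over $I_r$ is therefore at most $(13/24+13/11)/2<1$. It follows that $\int_I\Delta\le\int_IA$, which implies (\ref{eq:goal2}) because $W\le1$.

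\medskip
\textit{(2) $R$ is near.} All steps of $g$ are at most $R$, so they are near. Hence $y(x)\ge1/R$ and $x\,y(x)\le1$ on $I$. From $d_r(x)\le d_R(x)+x(1/r-1/R)$ we get
\[
\Delta\le g\cdot\bigl(d_R+x(y-1/R)\bigr).
\]
Moreover, $I_R=I$, $g_2=\frac12g-\frac12\min\{g,1-g\}$ and $\kappa-\varepsilon/2=\frac12$. So on $I$ we have
\[
\kappa g_1+(\ell(x/R)-\varepsilon)g_2=\kappa g-(\varepsilon+d_R)g_2=\tfrac12(1-d_R)g+\tfrac12(\varepsilon+d_R)\min\{g,1-g\}.
\]
Put $D(x)=R(\varepsilon+d_R(x))=R/12+(x-11R/24)^+$ and $Z=\int_ID\min\{g,1-g\}$. By the last two displays, the left-hand side of (\ref{eq:goal2}) is at most
\[
\frac12\int_Ig\cdot\bigl(1+x(y-1/R)\bigr)+\frac{Z}{2R}-\frac{R-1}{R}.
\]
We have $1+x(y-1/R)=y+\frac{R-1}R+(x-1)(y-1/R)$. The last product is non-positive for $x\le1$. For $x>1$, it is at most
\[
(x-1)\Bigl(\frac1x-\frac1R\Bigr)\le\Bigl(1-\frac1{\sqrt R}\Bigr)^2=\frac{R-1}{R}\cdot\frac{\sqrt R-1}{\sqrt R+1}\le\frac{R-1}{5R},
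\]
since $R<9/4$. As $\int_Ig\le1$, the left-hand side of (\ref{eq:goal2}) is at most $\frac12\int_IA+\frac Z{2R}-\frac{2(R-1)}{5R}$. As $\int_IA\ge W/R$, the right-hand side is at least $\frac12\int_IA+\frac{W(1-W)}{2R}$. It remains to show that
\begin{equation}\label{eq:Z}
Z\le W(1-W)+\tfrac45(R-1).
\end{equation}

Since $\min\{g,1-g\}\le\frac12$, the part of $I$ in $[1,R)$ contributes to $Z$ at most
\[
\frac12\int_1^RD=\frac{R-1}{2}\Bigl(\frac12+\frac R8\Bigr)\le\frac{R-1}2 .
\]
On the part of $I$ in $[0,1)$ we have $g=b$. Its contribution is non-positive if $b\ge1$, so let $b<1$.
\begin{itemize}
\item Suppose that $W\le\frac14$. On $[0,1)$ we have $D\le1-3R/8\le\frac58$. So the contribution is at most $\frac58W\le W(1-W)$.
\item Suppose that $W>\frac14$. The integral $\int_0^1D=R/12+(1-11R/24)^2/2$ is convex in $R$. It equals $265/1152$ at $R=1$ and $2/11$ at $R=24/11$, so it is less than $\frac14$. Also, $W\le bR$ implies $1-b\le(1-W)+(R-1)$. So the contribution is at most $(1-b)/4\le W(1-W)+(R-1)/4$.
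\end{itemize}
In every case $Z\le W(1-W)+\frac34(R-1)$, which proves (\ref{eq:Z}). \qed
\end{proof}

\begin{lemma}\label{lem:machine}
We have $\int\Pi\ge\rho\int B(\omega_h)$.
\end{lemma}
\begin{proof}
Write $\omega_0,\omega_1,\omega_2$ for $\omega_{h_0},\omega_{g_1},\omega_{g_2}$. Then $\omega_h=\omega_0+\omega_1+\omega_2$, and (\ref{eq:basic}) gives $\omega_0\le z$ and $\omega_1\le z/2$. Let $[0,Y)$ be the set on which $g_2>0$, and let $[0,\xi)$ be the set on which $\omega_h>1$. Either set may be empty.

We first express the terms that involve $g_2$ through $\omega_2$. Since $hg_1=g_1(1+g_1)+g_2/2$,
\[
\int\Pi=\kappa\int g_1(1+g_1)+\Bigl(\frac\kappa2-\varepsilon\Bigr)\int g_2+\int(\lambda_{h_0}+\lambda_{g_1}+\lambda_{g_2})\,g_2 .
\]
We bound the three parts of the last integral separately.
\begin{itemize}
\item As $h_0=1$ on $[0,Y)$, we have $\int\lambda_{g_2}h_0=\Lambda\int g_2$. So Lemma~\ref{lem:cross} gives $\int\lambda_{h_0}g_2\ge\rho\int\omega_0\omega_2-\Lambda\int g_2$.
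\item If $Y>0$, the steps of $g_1$ have total weight $\frac12$, and none of them is smaller than a step of $g_2$. Since $\int_0^{r'}\ell(x/r)\,dx\ge\Lambda r'$ for $r\ge r'$, we get $\int\lambda_{g_1}g_2\ge\frac\Lambda2\int g_2$. This is trivial if $Y=0$.
\item Lemma~\ref{lem:cross} gives $\int\lambda_{g_2}g_2\ge\frac\rho2\int\omega_2^2$.
\end{itemize}
Put $a(x)=\omega_0(x)+z/2-\Lambda-\varepsilon$. Using $\int g_2=\rho\int\omega_2$ and $\kappa+\Lambda>z$, we obtain
\begin{equation}\label{eq:step1}
\int\Pi\ \ge\ \kappa\int g_1(1+g_1)+\rho\int\Bigl(\frac{\omega_2^2}2+a\,\omega_2\Bigr).
\end{equation}

Next, we claim that for every $x\ge0$,
\begin{equation}\label{eq:point}
\rho\Bigl(\frac{\omega_2^2}2+a\,\omega_2\Bigr)\ \ge\ \rho B(\omega_h)-\bigl(\rho(z+\omega_1-1)+0.002\bigr)\one[x<\xi]-0.003\cdot\one[x<Y].
\end{equation}

\textit{(1) $x\ge\xi$.} Here $B(\omega_h)=0$. If $x\ge Y$, the left-hand side is zero. Otherwise, since $a>-0.012$, it is at least $-\rho\cdot0.012^2/2>-0.003$.

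\textit{(2) $Y\le x<\xi$.} Here $\omega_2=0$ and $1<\omega_h\le3z/2<2$. So $B(\omega_h)=\omega_0+\omega_1-1\le z+\omega_1-1$.

\textit{(3) $x<\min\{\xi,Y\}$.} For every $t$, we have
\[
B(t)=\max_{k\in\{0,1,\ldots\}}\Bigl(k\bigl(t-\tfrac12\bigr)-\frac{k^2}2\Bigr)\le\frac12\Bigl(\bigl(t-\tfrac12\bigr)^+\Bigr)^2 .
\]
Since $\omega_1\le z/2$ and $\Lambda+\varepsilon<\frac12$, we have $\omega_h-\frac32\le\omega_2+a-1$. Therefore
\[
B(\omega_h)=\omega_h-1+B(\omega_h-1)\le\omega_h-1+\frac{(\omega_2+a-1)^2}2=\frac{\omega_2^2}2+a\,\omega_2+\omega_0+\omega_1-1+\frac{(1-a)^2}2 .
\]
Write $1-a=\eta+(z-\omega_0)$, where $\eta=1+\Lambda+\varepsilon-3z/2\in(0,0.077)$. As $0\le z-\omega_0<1$, we have $(1-a)^2/2\le\eta^2/2+z-\omega_0$. Now (\ref{eq:point}) follows from $\rho\eta^2/2<0.005$.

\medskip
Combining (\ref{eq:step1}) and (\ref{eq:point}) with $\rho z=1+\kappa$ gives
\begin{equation}\label{eq:step2}
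\int\Pi-\rho\int B(\omega_h)\ \ge\ \Bigl[\kappa\int g_1(1+g_1)-\rho\int_0^\xi\omega_1\Bigr]+(\rho-1-\kappa-0.002)\,\xi-0.003\,Y .
\end{equation}

Finally, we bound the bracket. For $0\le\theta<\frac12$, let $[0,r_\theta)$ be the set on which $g>\theta$. Then $r_\theta\ge Y$ and $g_1=\int_0^{1/2}\one_{[0,r_\theta)}\,d\theta$. Hence the bracket equals
\[
\int_0^{1/2}\bigl(\nu\,r_\theta-r_\theta\,\varphi(\xi/r_\theta)\bigr)\,d\theta,\qquad\text{where }\nu=\kappa(1+2\theta),
\]
and the integrand is read as zero if $r_\theta=0$. The function $\varphi$ lies below the concave function $1-((1-t)^+)^2$. For $\nu\le1$, the tangent of the latter at $t=\sqrt\nu$ gives $\varphi(t)\le\nu+2(1-\sqrt\nu)t$, so the integrand is at least $-2(1-\sqrt\nu)\xi$. For $\nu>1$, the integrand is at least $(\nu-1)Y$, because $\varphi\le1$. Since $d\theta=d\nu/(2\kappa)$, the bracket is at least
\[
-\frac\xi\kappa\int_\kappa^1(1-\sqrt\nu)\,d\nu+\frac Y{2\kappa}\int_1^{2\kappa}(\nu-1)\,d\nu=-\Bigl(\frac1{3\kappa}-1+\frac23\sqrt\kappa\Bigr)\xi+\frac Y{312}.
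\]
So the right-hand side of (\ref{eq:step2}) is at least
\[
\Bigl(\rho-\kappa-\frac1{3\kappa}-\frac23\sqrt\kappa-0.002\Bigr)\xi+\Bigl(\frac1{312}-0.003\Bigr)Y .
\]
From $\sqrt\kappa<0.736$ we get $\kappa+\frac1{3\kappa}+\frac23\sqrt\kappa<0.5417+0.6154+0.4907=1.6478$. Hence both coefficients are positive. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
For any number of machines and any speeds, the pure price of anarchy for $Q||\sum C_j$ under the SPT order is at most $33/20$.
\end{theorem}
\begin{proof}
Let $\tau$ be a pure Nash equilibrium with envelope $T$. Set $\omega=\omega_{T'}$ and $u(p)=\int_0^p\omega$. We will show that every machine $i$ satisfies
\begin{equation}\label{eq:machine}
\sum_{j:\,\tau_j=i}s_i\bigl(\rho\,u(p_j)-C_j\bigr)\ \ge\ \rho\int B(s_i\omega).
\end{equation}
Dividing by $s_i$, summing over all machines and applying Lemma~\ref{lem:dual} then gives $SC(\tau)\le\rho\cdot\OPT$.

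Fix $i$ and let $h=s_iT'$, so that $\omega_h=s_i\omega$. By (\ref{eq:basic}),
\begin{equation}\label{eq:surplus}
s_i\bigl(\rho\,u(p_j)-C_j\bigr)=p_j\lambda_h(p_j)+s_i\bigl(T(p_j)-C_j\bigr)\ \ge\ 0 .
\end{equation}
If $h(0)\le1$, then $\omega_h\le z<1$. In this case the right-hand side of (\ref{eq:machine}) is zero, and we are done.

Assume that $h(0)>1$, and define $g$, $X$ and $\Pi$ as above. On $[0,X]$, the function
\[
G(x)=\int_0^xg=s_iT(x)-x
\]
is continuous and strictly increasing. If $r\le X$ is a step of $h$, then $(r,T(r))=(p_k,C_k)$ for some job $k$. This job does not gain by moving to machine $i$, so (\ref{eq:nash}) gives
\begin{equation}\label{eq:corner}
G(r)\le L_i(k).
\end{equation}
In particular, $G(X)$ is at most the total load of machine $i$. Therefore the sets
\[
I_j=\{x\in[0,X): L_i(j)\le G(x)<L_i(j)+p_j\},\qquad\tau_j=i,
\]
partition $[0,X)$. We claim that each term in (\ref{eq:surplus}) with $\tau_j=i$ is at least $\int_{I_j}\Pi$.

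This is clear if $I_j$ is empty. Otherwise $I_j=[q,q')$ with $q<X$, $G(q)=L_i(j)$ and $\int_{I_j}g\le p_j$. Consider a step $r\le X$ of $h$ with $r<p_j$. The job $k$ in (\ref{eq:corner}) has size $r$ and thus precedes $j$. So $G(r)\le L_i(j)=G(q)$, that is, $r\le q$. Since $X$ is a step and $X>q$, it follows that $p_j\le X$, and then that $h$ has no step in $(q,p_j)$. Moreover, $s_iC_j=L_i(j)+p_j$ gives
\[
G(p_j)-G(q)=s_i\bigl(T(p_j)-C_j\bigr)\ge0 .
\]
Hence $q\le p_j$, and the term in (\ref{eq:surplus}) equals $p_j\lambda_h(p_j)+\int_q^{p_j}g$. Lemma~\ref{lem:job} proves the claim.

As $\Pi$ vanishes outside $[0,X)$, the left-hand side of (\ref{eq:machine}) is at least $\int\Pi$. By Lemma~\ref{lem:machine}, this is at least $\rho\int B(\omega_h)$. \qed
\end{proof}

\section{A lower bound for the price of anarchy of $Q||\sum C_j$}
In this section, we add three classes of machines of intermediate speed to an instance in the style of Hoeksma and Uetz \cite{HU}. In the equilibrium, these machines carry a few small jobs, which just suffice to keep all larger jobs away. The optimal schedule uses them for larger jobs. We describe the equilibrium by giving the size of a job as a function of its completion time.

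\begin{lemma}\label{lem:curve}
Let $P:[0,H]\to(0,\infty)$ be non-decreasing. Consider a schedule in which every machine processes its jobs consecutively from time 0, all jobs complete by time $H$, and a job completing at time $t$ has size $P(t)$. Suppose that for every machine, of speed $s$ say, and every $t\in(0,H]$,
\begin{equation}\label{eq:curve}
P(t)\ge s\,(t-t'),
\end{equation}
where $t'$ is the last completion time strictly before $t$ on that machine, or $0$ if there is none. If the jobs are indexed in order of completion time, then the schedule is a pure Nash equilibrium.
\end{lemma}
\begin{proof}
Since $P$ is non-decreasing, the indexing is an SPT order. Suppose that a job completing at time $t$ moves to another machine. It is placed behind all jobs that complete there by time $t'$, so it finishes no earlier than $t'+P(t)/s\ge t$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
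If the number of machines is unrestricted, the pure price of anarchy for $Q||\sum C_j$ under the SPT order is greater than $1.612$.
\end{theorem}
\begin{proof}
Let $H=426$ and
\[
P_0(t)=\max\Bigl\{t,\ \tfrac65(t-1),\ \tfrac32(t-6),\ \tfrac95(t-26)\Bigr\}.
\]
The breakpoints of $P_0$ are at $t=6$, $26$ and $126$. Fix $\delta\in(0,1)$ and a large multiple $N$ of 6. The instance has one \textit{fast} machine of speed $N$, as many machines of speed 1 as there are jobs, and the following three classes of \textit{middle} machines.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l||c|c|c|}
\hline
speed $s$ & $6/5$ & $3/2$ & $9/5$\\ \hline
number of machines & $9N/2$ & $11N/6$ & $2N/3$\\ \hline
last completion time $t_0$ & $1$ & $6$ & $26$\\ \hline
\end{tabular}
\end{center}

\textit{The equilibrium.} We start with $P=P_0$ and treat the middle classes in order of increasing speed. Each time we raise $P$ near 0, so that the machines of the class can start at time 0.

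When the class $(s,t_0)$ is treated, $P$ is continuous, piecewise linear and non-decreasing, with $P(0)=0$ and $P\ge P_0$. All its slopes on $[0,t_0]$ are less than $s$. So $t\mapsto t-P(t)/s$ is increasing and positive on $(0,t_0]$. Define $t_{l+1}=t_l-P(t_l)/s$. Since $P(t)\ge t$ and $s<2$, we have $0<t_{l+1}<t_l/2$. Choose $k$ such that $2t_k$ is smaller than $\delta$ and than all completion times of earlier classes. Each machine of the class completes jobs at the times $t_k<\ldots<t_0$, and we replace $P(t)$ by $\max\{P(t),\,s\min\{t,t_k\}\}$.

This replacement gives the first job the required size $st_k$. It changes $P$ only on $[0,2t_k)$, so it affects no other job, and the only new slopes are $0$ and $s$. Inequality (\ref{eq:curve}) holds on $(0,t_k]$ by the replacement, on $(t_{l+1},t_l]$ by the monotonicity of $t-P(t)/s$, and beyond $t_0$ because $P_0(t)\ge s(t-t_0)$. Raising $P$ later preserves (\ref{eq:curve}).

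After the third class, we replace $P$ by $\max\{P,\delta'\}$, where $\delta'>0$ is smaller than all completion times chosen so far. This affects no job. The final function $P$ is positive and continuous, does not depend on $N$, and equals $P_0$ on $[\delta,H]$.

We fill the fast machine starting from $t'=0$. Its next completion time after $t'$ is the first $t\in(t',H]$ with $N(t-t')=P(t)$, for as long as such a $t$ exists. By continuity, (\ref{eq:curve}) holds for this machine. The machines of speed 1 stay empty, and they satisfy (\ref{eq:curve}) because $P(t)\ge t$. By Lemma~\ref{lem:curve}, we obtain a pure Nash equilibrium $\tau$.

\medskip
\textit{The cost of the equilibrium.} A job completing at time $t$ on the fast machine runs for $P(t)/N$ time units. Sums over these jobs, divided by $N$, are thus Riemann sums for the measure $dt/P(t)$. As $N\to\infty$, their total completion time divided by $N$ tends to $\int_0^Ht/P(t)\,dt$. This is within $\delta$ of
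\[
\int_0^H\frac{t\,dt}{P_0(t)}=256+\frac56\ln5+4\ln6+\frac{130}9\ln4>284.532 .
\]
The last three jobs on a machine of speed $9/5$ complete at the times $26$, $28/3$ and $34/9$, and their sizes are $30$, $10$ and $34/9$. The last job on a machine of speed $3/2$ has size 6. For a job completing in $[\delta,6]$, the size equals the completion time, and the jobs completing before $\delta$ on a middle machine have total size at most $2\delta$. So, up to an error of $2\delta$, one machine of each class has total completion time $\frac65$, $9$ and $26+\frac{28}3+\frac95\cdot\frac{34}9=\frac{632}{15}$, respectively. Since $\frac92\cdot\frac65+\frac{11}6\cdot9+\frac23\cdot\frac{632}{15}>49.988$, we get
\begin{equation}\label{eq:SC}
\liminf_{N\to\infty}SC(\tau)/N\ \ge\ 334.52-15\,\delta .
\end{equation}

\textit{The optimal cost.} Let $K(w)=\sum_i\lfloor s_iw\rfloor$ be the number of positions of value at most $w$. Let $U(K)$ be the total size that remains when the $K$ largest jobs are removed. There are at least $n$ positions of value 1, so Theorem~\ref{thm:mft} gives
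\[
\OPT=\int_0^1U(K(w))\,dw .
\]
Removing any $K(w)$ jobs yields an upper bound on $U(K(w))$. We remove the jobs listed in Table~\ref{tab:opt} from the middle machines, and we take the rest from the end of the fast machine.

\begin{table}
\caption{Jobs removed in the estimate of $\OPT$. The fast machine loses its last $kN+O(1)$ jobs. The last column is an upper bound on the integral over the given range of $w$.}\label{tab:opt}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$w$ & $\lim K(w)/N$ & middle jobs (by size) & $k$ & $F(k)$ & $\int F(k)\,dw$\\ \hline
$[0,\frac59)$ & $w$ & none & $w$ & $26+400e^{-9k/5}$ & $154.916$\\ \hline
$[\frac59,\frac23)$ & $w+\frac23$ & none & $w+\frac23$ & $6+120e^{-3(k-k_1)/2}$ & $6.901$\\ \hline
$[\frac23,\frac56)$ & $w+\frac52$ & $30$ & $w+\frac{11}6$ & $1+25e^{-6(k-k_2)/5}$ & $2.154$\\ \hline
$[\frac56,1)$ & $w+7$ & $30,\ 10,\ 6,\ \frac{34}9$ & $w+\frac{19}6$ & $6e^{-(k-k_3)}$ & $0.461$\\ \hline
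\end{tabular}
\end{table}

If the fast machine loses its last $kN+O(1)$ jobs, where $k\le25/6$, then its remaining load is $N(F(k)+o(1))$, where $F(k)>1$ is defined by $\int_{F(k)}^Hdt/P_0(t)=k$. The function $F$ passes through the breakpoints $126$, $26$ and $6$ at
\[
k_1=\tfrac59\ln4\approx0.77016,\qquad k_2=k_1+\tfrac23\ln6\approx1.96467,\qquad k_3=k_2+\tfrac56\ln5\approx3.30587 .
\]
Solving $F'=-P_0(F)$ gives the formulas in Table~\ref{tab:opt}. The four integrals add up to at most $164.432$.

A middle machine has load $st_0$, so the total load of the middle machines is $53.1\,N$. Their remaining load, divided by $N$ and integrated over $w$, equals
\[
53.1-\frac13\cdot\frac23\cdot30-\frac16\Bigl(\frac23\Bigl(10+\frac{34}9\Bigr)+\frac{11}6\cdot6\Bigr)<43.07 .
\]
Hence $\limsup_{N\to\infty}\OPT/N<207.51$. Since $334.52/207.51>1.612$, the theorem follows from (\ref{eq:SC}) by taking $\delta$ small and then $N$ large. \qed
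\end{proof}

\section{Conclusion and Future Research Ideas}
We have shown that the pure price of anarchy of related machine scheduling under SPT, for the sum of completion times, is greater than $1.612$ and at most $1.65$. The same bounds hold for the approximation ratio of the Ibarra--Kim algorithm for $Q||\sum C_j$.

The main open problem is the exact value. We do not expect either bound to be tight. Our dual solution depends linearly on the envelope, and a non-linear choice may do better. On the other side, more classes of middle machines may raise the lower bound slightly. Our upper bound also relies on each job being assigned to a single machine, so it leaves open whether a similar bound holds for mixed or correlated equilibria. Finally, it would be interesting to determine the price of anarchy for a small fixed number of machines, starting with two.

\begin{thebibliography}{99}
\bibitem{BRS} Berger, A., Rouhani, A., Schr\"oder, M.: An improved bound for the price of anarchy for related machine scheduling. Discrete Optimization \textbf{58}, 100911 (2025). arXiv:2401.05740

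\bibitem{Bilo} Bil\`o, V.: A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. Theory of Computing Systems \textbf{62} (2018)

\bibitem{Bro} Brokkelkamp, R.: How Close Does It Get? From Near-Optimal Network Algorithms to Suboptimal Equilibrium Outcomes. Ph.D. thesis, University of Amsterdam (2022)

\bibitem{BCS} Bruno, J., Coffman, E.G., Sethi, R.: Scheduling independent tasks to reduce mean finishing time. Communications of the ACM \textbf{17} (1974)

\bibitem{CCGMO} Cole, R., Correa, J.R., Gkatzelis, V., Mirrokni, V., Olver, N.: Decentralized utilitarian mechanisms for scheduling games. Games and Economic Behavior \textbf{92} (2015)

\bibitem{CQ} Correa, J.R., Queyranne, M.: Efficiency of equilibria in restricted uniform machine scheduling with total weighted completion time as social cost. Naval Research Logistics \textbf{59} (2012)

\bibitem{HMU} Heydenreich, B., M\"uller, R., Uetz, M.: Games and mechanism design in machine scheduling: an introduction. Production and Operations Management \textbf{16} (2007)

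\bibitem{HU} Hoeksma, R., Uetz, M.: The price of anarchy for utilitarian scheduling games on related machines. Discrete Optimization \textbf{31} (2019)

\bibitem{Horn} Horn, W.A.: Minimizing average flow time with parallel machines. Operations Research \textbf{21} (1973)

\bibitem{HS} Horowitz, E., Sahni, S.: Exact and approximate algorithms for scheduling nonidentical processors. Journal of the ACM \textbf{23} (1976)

\bibitem{IK} Ibarra, O.H., Kim, C.E.: Heuristic algorithms for scheduling independent tasks on nonidentical processors. Journal of the ACM \textbf{24} (1977)

\bibitem{ILMS} Immorlica, N., Li, L., Mirrokni, V.S., Schulz, A.S.: Coordination mechanisms for selfish scheduling. Theoretical Computer Science \textbf{410} (2009)

\bibitem{Kas} Kashaev, D.: Selfish, local and online scheduling via vector fitting. arXiv:2505.10082 (2025)

\bibitem{KP} Koutsoupias, E., Papadimitriou, C.: Worst-case equilibria. Computer Science Review \textbf{3} (2009)

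\bibitem{KM} Kulkarni, J., Mirrokni, V.: Robust price of anarchy bounds via LP and Fenchel duality. In: Proceedings of SODA (2015)

\bibitem{LLP} Lee, K., Leung, J.Y.-T., Pinedo, M.L.: Coordination mechanisms for parallel machine scheduling. European Journal of Operational Research \textbf{220} (2012)

\bibitem{Zha} Zhang, L.: The price of anarchy in scheduling games under mixed SPT--LPT coordination mechanisms: exact and speed-dependent bounds. arXiv:2612.13182 (2026)

\bibitem{ZZDB} Zhang, L., Zhang, Y., Du, D., Bai, Q.: Improved price of anarchy for machine scheduling games with coordination mechanisms. Optimization Letters \textbf{13} (2019)
\end{thebibliography}
\end{document}
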